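# Exact Energy Cost of Holding Information in a Noisy Memory and Its Application to a Phase Transition in Delayed Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Organisms often act on a cue long after it has disappeared, and they must protect its trace against intrinsic noise in the meantime. We study the cost of this task for the memory model of Tottori and Kobayashi, a Brownian memory with noise intensity $F$ and quadratic control energy. If the cue is visible until time $1$ and recalled at time $T$, every strategy of every memory dimension spends at least $F(2+\frac12\ln T)$ per nat recalled. With a noiseless view of the cue and a known initial memory, this constant is exact for every $T$.

Under the same two assumptions, we determine the onset of memory in a Linear-Quadratic-Gaussian (LQG) delayed estimation problem, over all nonlinear strategies. For a unit-variance cue, error weight $Q$, and energy weight $M$, memory is useful exactly when $Q>MF(1+\frac14\ln T)$. Its benefit has an essential singularity governed by the first zero of the Airy function. In contrast, linear strategies of any dimension use memory only above $Q\sim\frac e4MF\ln^2T$ for large $T$, and they switch discontinuously. Both large-$T$ thresholds persist under Gaussian observation noise and Gaussian initial memory. The linear solution can therefore misplace a resource-induced phase transition by an unbounded factor and give the wrong order of transition.

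## I. Introduction

Cells and neural circuits store information in variables that fluctuate. A stored value diffuses unless energy is spent on it, so an organism must decide both how to remember and whether to remember.

Tottori and Kobayashi formulated this decision as the optimal control of a noisy, finite-dimensional memory [1]. For LQG problems they derived a strategy that is linear in the observation and the memory. In their minimal models, this strategy jumps between a memory-less and a memory-based phase [1,2]. Their later analysis explains the jump within the class of linear strategies [3]. They suggest that discontinuity is characteristic of resource-limited information processing.

However, the minimum principle behind the linear solution is only a necessary condition, as Ref. [1] points out. An agent that forgets has a nonclassical information structure, for which nonlinear strategies can be better [4]. Locating the true transition requires a lower bound that covers every strategy, together with a construction that meets it.

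The closest earlier results concern discrete time. Lipsa and Martins studied a Gaussian variable passed through $n$ noisy, power-limited stages [5]. Polyanskiy and Wu showed that the best squared correlation is of order $\ln\ln n/\ln n$, whereas linear stages lose it exponentially fast [6]. These are asymptotic orders, and the cost is placed on the transmitted state rather than on a drift. Without any delay, the minimal energy per nat is the classical limit of the Gaussian channel [7,8].

Other studies show that discrete attractors protect working memory from diffusion [9], or compare the activity cost and robustness of recurrent networks [10]. The dissipation required for storage has been examined in different physical models [11,12]. None of these works gives the phase boundary for the memory of Ref. [1].

We address this question for a cue that is visible for a limited time and recalled later. We prove a lower bound on the energy per nat and show that it is exact at every finite delay when the encoding is ideal, in the sense defined below. For a Gaussian cue, this gives the exact phase boundary. A sharper inequality then gives the critical behavior. The transition is of infinite order, and the strategies that reach the boundary remember only very rare, very large cues.

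Section II introduces the model and the energy bound. Section III applies the bound to delayed estimation and compares the result with linear strategies. Section IV discusses the scope of the results. Appendices A–E contain the proofs.

## II. Theory of Holding Information under Resource Limitations

### A. Problem Formulation

A cue $x$ is a random element of a standard Borel space. It may be a number, a message, or a whole trajectory of the environment. During $0\le t\le1$, the agent receives observations $y_t\sim p_t(y|x)$. During $1<t\le T$, it receives none. Time is measured in units of the viewing period, and we write

$$L:=\ln T>0 .$$

The memory $z_t\in\mathbb R^d$ and its control energy $W$ are given by

$$dz_t=v_t\,dt+\sqrt F\,d\xi_t,\qquad W:=\mathbb E\int_0^T|v_t|^2dt . \tag{1}$$

Here $F>0$, $\xi$ is a standard Wiener process, and $z_0$ is independent of $x$. The memory control is $v_t=v(t,y_t,z_t)$ for $t\le1$ and $v_t=v(t,z_t)$ afterward. As in the Fokker–Planck equation of Ref. [1], both the drift $v$ and the running cost $|v|^2$ are averaged over $p_t(y|x)$.

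A *strategy* consists of a dimension $d$, a Borel function $v$, and a weak solution of Eq. (1) with $W<\infty$. The variables $x$ and $z_0$ are measurable at time zero. We assume no smoothness of $v$.

We call the encoding *ideal* if $y_t=x$ for $t\le1$ and $z_0=0$. The intrinsic noise acts at all times in this case as well.

### B. Minimal Energy

Let $I(\cdot\,;\cdot)$ denote mutual information in nats.

**Theorem 1.** *For every cue, observation law, initial memory law, and strategy,*

$$W\ \ge\ F\Big(2+\tfrac12\ln T\Big)\,I(x;z_T). \tag{2}$$

*With ideal encoding, the constant is exact for each fixed $T>1$ in two senses.*

*(a) For a Gaussian cue and $d=1$, the infimum of $W/I(x;z_T)$ equals $F(2+\frac12\ln T)$.*

*(b) A cue with $K$ values can be recalled without error using $d=K$ and*

$$W\le F\Big(2+\tfrac12\ln T\Big)\ln K+O\big((\ln K)^{1/3}\big).$$

The term $2F$ is the classical cost of writing one nat through Gaussian noise [7,8]. The term $\frac12F\ln T$ is the cost of holding it, which no increase in memory dimension can reduce.

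### C. Wall Strategies

The following strategies approach the bound. Choose disjoint open sets $\Omega_k\subset\mathbb R^d$ and assign a label $k$ to each cue. Given the label, let the memory be a Brownian motion conditioned on

$$S_k:=\{z_t\in\sqrt{Ft}\;\Omega_k\ \text{ for all }1\le t\le T\}. \tag{3}$$

After time $1$, the position of the memory reveals the label, so the required drift depends only on $(t,z_t)$. We call this a *wall strategy*.

A heuristic explains the constant. Take $\Omega_k=(a,\infty)$ with $a$ large. The memory then follows the path $a\sqrt F\min(t,\sqrt t)$, whose energy is $Fa^2(1+L/4)$. Noise alone reaches this region with probability about $e^{-a^2/2}$, so being there can signal $a^2/2$ nats. Appendix B gives the rigorous estimates.

## III. Application to Delayed Estimation

### A. Problem Formulation

Let $x\sim\mathcal N(0,1)$. The agent reports $\hat x(z_T)$ and minimizes

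$$J:=Q\,\mathbb E\big[(x-\hat x(z_T))^2\big]+MW ,\qquad Q,M>0 . \tag{4}$$

With Gaussian or noiseless observations, this is an LQG problem. The best report is the conditional mean, which gives

$$J=Q(1-G)+MW,\qquad G:=\mathbb E\big[\mathbb E[x|z_T]^2\big].$$

Thus $G$ is the fraction of the variance that is recalled, and the memory-less strategy has $J=Q$.

Let $J_d^*$ be the infimum of $J$ in dimension $d$, and set $J^*_\infty:=\inf_dJ_d^*$. Following Ref. [1], we measure the benefit of memory by the memory effect

$$\chi_d:=(Q-J_d^*)/Q .$$

The phase boundary is $Q_c:=\inf\{Q:\chi_d>0\}=M\inf W/G$, where the last infimum runs over strategies of dimension $d$ with $G>0$.

### B. Phase Transition

Let $-\alpha=-2.3381\ldots$ be the first zero of the Airy function.

**Theorem 2.** *Assume ideal encoding and fix $T>1$.*

*(a) For every $d\in\{1,2,\ldots,\infty\}$, the memory-less strategy is optimal if and only if*

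$$Q\le Q_c=MF\Big(1+\tfrac14\ln T\Big). \tag{5}$$

*(b) Let $Q=Q_c+\delta MF\ln T$ with $\delta>0$. Every strategy with $J<Q$ has $G\le8\delta$. As $\delta\downarrow0$, uniformly in $d$,*

$$\chi_d=\exp\Big[-\frac{1+o(1)}4\Big(\frac\alpha\delta\Big)^{3/2}\Big]. \tag{6}$$

*(c) For $Q\ge Q_c$, we have $J_d^*\ge Q_c[1+\ln(Q/Q_c)]$. For $d=\infty$, the ratio of the two sides tends to $1$ as $Q\to\infty$.*

The memory effect vanishes faster than every power of $Q-Q_c$. In this sense the transition is of infinite order.

One memory variable and one wall achieve Eq. (6). The agent records only whether $x>b$, where $b^2\approx\frac12(\alpha/\delta)^{3/2}$. The main difficulty is the converse, which must exclude soft walls, graded codes, and high-dimensional memories. It rests on the dimension-free inequality in Lemma 3.

### C. Comparison with Linear Strategies

We call a strategy *linear* if $v$ is affine in $(y,z)$, with integrable time-dependent coefficients. This is the form of the LQG solution in Ref. [1]. Define $J^*_{\rm lin}$ and $Q_c^{\rm lin}$ by optimizing over linear strategies of all dimensions.

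**Theorem 3.** *Assume ideal encoding.*

*(a) For every $T>1$,*

$$Q_c^{\rm lin}\ \ge\ MF\Big(1+\tfrac{\sqrt5-1}2\ln T\Big)\ >\ Q_c .$$

*(b) As $T\to\infty$, we have $Q_c^{\rm lin}\sim\frac e4MF\ln^2T$. If $Q\sim\frac e4MF\ln^2T$, every linear strategy with $J<Q$ has $G=1/e+o(1)$.*

*(c) For all parameters, $J^*_{\rm lin}\ge L\sqrt{QMF}-MF(L^2/4+L/2)$.*

Linear strategies therefore miss the phase boundary at every delay, and $Q_c^{\rm lin}/Q_c\sim e\ln T$. For long delays they predict that the recalled variance jumps from $0$ to about $1/e$, although the true onset is continuous. At a fixed delay and large $Q$, their cost grows at least like $\sqrt Q$, while $J^*_\infty$ grows like $\ln Q$.

### D. Observation Noise and Initial Memory Noise

The minimal models of Ref. [1] have noisy observations and a Gaussian initial memory. Neither changes the leading behavior of the two boundaries.

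**Theorem 4.** *Let $y_t\sim\mathcal N(x,E)$ for $t\le1$, and let the coordinates of $z_0$ be independent $\mathcal N(0,\Sigma_0)$ variables. Fix $E,\Sigma_0\ge0$. For every $d$, we have $Q_c\ge MF(1+\frac14\ln T)$. As $T\to\infty$,*

$$Q_c\sim\tfrac14MF\ln T,\qquad Q_c^{\rm lin}\sim\tfrac e4MF\ln^2T .$$

## IV. Discussion

We have determined the minimal energy per nat of a Brownian memory with ideal encoding at every finite delay. For a Gaussian cue, we have also determined the phase boundary and the leading exponent of the memory effect, over all strategies and dimensions.

Two conclusions of Ref. [1] survive in this problem. A memory-less phase exists, and its boundary depends on the resources through $Q/MF$. The discontinuity does not survive. A linear memory must amplify every trajectory, including those that carry mostly noise. A wall strategy concentrates its energy on the rare trajectories that carry an important message.

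The results have three limitations.

1. They concern a transient cue and a single recall time. They do not settle the stationary models of Ref. [1].
2. The exact boundary and Eq. (6) require ideal encoding. With observation noise, we obtain the leading term of the boundary but not the order of the transition.
3. Above the boundary, we determine the optimal cost only asymptotically, near $Q_c$ and, for unlimited dimension, at large $Q$.

Equation (6) also shows that the benefit just above $Q_c$ is extremely small, so an observable onset would occur at larger $Q$.

## Appendix A: Derivation of the Lower Bound

In all appendices we rescale $z$ by $\sqrt F$, so that the noise intensity is $1$. We write

$$q:=\frac Q{MF},\qquad q_c:=1+\frac L4,\qquad \frac J{MF}=q(1-G)+W .$$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. We use the Gaussian Poincaré inequality and the logarithmic Sobolev inequality [13]:

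$$\operatorname{Var}_\gamma f\le\int|\nabla f|^2d\gamma,\qquad \int f^2\ln f^2\,d\gamma\le2\int|\nabla f|^2d\gamma\quad\text{if }\int f^2d\gamma=1 . \tag{A1}$$

### 1. Entropy Balance

Consider $z_t=\int_0^tv_s\,ds+\xi_t$ with an adapted drift of finite energy. To handle irregular drifts, set $\tilde z_t:=z_t+\sqrt\epsilon\,N$, where $N$ is an independent standard Gaussian vector.

Let $n_\tau$ be the density of $\mathcal N(0,\tau\,\mathrm{Id})$. For a bounded variable $X$ known at time zero, define

$$\rho^X(t,z):=\mathbb E[Xn_\epsilon(z-z_t)],\qquad j^X(t,z):=\mathbb E[Xv_t\,n_\epsilon(z-z_t)] .$$

These functions are smooth in $z$. Itô's formula shows that $\rho^X$ is absolutely continuous in $t$ and that

$$\partial_t\rho^X=\tfrac12\Delta\rho^X-\nabla\cdot j^X . \tag{A2}$$

We omit the superscript when $X=1$. Then $\rho>0$ is the density of $\tilde z_t$, and Jensen's inequality gives $\int|j|^2/\rho\le\mathbb E|v_t|^2$.

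Suppose that $(\rho_1,j_1)$ and $(\rho_2,j_2)$ solve Eq. (A2), with $\rho_2>0$. For $w=\rho_1/\rho_2$ and a smooth function $\Psi(w)$, the chain rule gives

$$\begin{aligned}\partial_t(\rho_2\Psi)={}&\tfrac12\Delta(\rho_2\Psi)-\nabla\cdot\big[\Psi'j_1+(\Psi-w\Psi')j_2\big]\\&-\tfrac12\rho_2\Psi''|\nabla w|^2+\Psi''\nabla w\cdot(j_1-wj_2).\end{aligned} \tag{A3}$$

Write the law of $u=\tilde z_t/\sqrt{t+\epsilon}$ as $f_t^2\gamma$ with $f_t>0$, and set

$$H(t):=\int f_t^2\ln f_t^2\,d\gamma\ \ge0,\qquad A(t):=\int|\nabla f_t|^2d\gamma .$$

**Lemma 1.** *For every $\epsilon>0$,*

$$\mathbb E\int_0^1|v_t|^2dt\ge2H(1),\qquad \mathbb E\int_1^T|v_t|^2dt\ge H(T)-H(1)+\int_1^T\frac{A(t)}{t+\epsilon}\,dt . \tag{A4}$$

*Proof.* Apply Eq. (A3) to $(\rho,j)$ and $(n_{t+\epsilon},0)$ with $\Psi=w\ln w$. Its second line is

$$-\tfrac12\rho|\nabla\ln w|^2+j\cdot\nabla\ln w .$$

On $[0,1]$, bound this by $|j|^2/(2\rho)$. On $[1,T]$, bound it by $-\frac14\rho|\nabla\ln w|^2+|j|^2/\rho$. We have $H(0)=0$ and $\int\rho|\nabla\ln w|^2=4A(t)/(t+\epsilon)$. Integration therefore gives Eq. (A4), provided that the divergence terms contribute nothing.

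To check this, integrate against a smooth radial cutoff of radius $r$. The density $\rho$ is bounded above. Since $\sup_t\mathbb E|z_t|^2<\infty$, Jensen's inequality also gives $\ln\rho\ge-C(1+|z|^2)$. Hence $|\ln w|\le C(1+|z|^2)$.

The cutoff errors are thus bounded by a constant times the integral of $\rho+(1+|z|)|j|$ over $[0,T]\times\{|z|\ge r\}$. This function is integrable by Cauchy–Schwarz, so the errors vanish as $r\to\infty$. ∎

### 2. Proof of Eq. (2)

Averaging $v$ over the observation does not increase its energy. Condition on $(x,z_0)$ and apply Lemma 1 to $z_t-z_0$. By Eq. (A1), $A\ge H/2$, so the conditional energy is at least

$$H(1)+H(T)+\frac12\int_1^T\frac{H(t)}{t+\epsilon}\,dt .$$

Let $\epsilon\to0$. Lower semicontinuity and Fatou's lemma allow us to replace $H(t)$ by the relative entropy of $\mathrm{Law}(z_t|x,z_0)$ with respect to $\mathcal N(z_0,t\,\mathrm{Id})$. The mean of this entropy is at least $I(x;z_t|z_0)$. Since $z_0$ is independent of $x$, it is at least $I(x;z_t)$.

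After time $1$, the drift depends only on $(t,z_t)$. Weak solutions with almost surely finite $\int|v|^2dt$ are unique in law for a given initial law [14, Prop. 5.3.10]. Hence $x\to z_t\to z_T$ is a Markov chain for $t\ge1$, and $I(x;z_t)\ge I(x;z_T)$. This proves Eq. (2). ∎

For a Gaussian cue, the maximum-entropy bound gives $2I(x;z_T)\ge-\ln(1-G)$. Consequently,

$$W\ge q_c\ln\frac1{1-G}\ge q_c\Big(G+\frac{G^2}2\Big). \tag{A5}$$

### 3. A Second Form of the Bound

Assume ideal encoding, and now let $H$ and $A$ refer to the unconditional law of the memory. Conditioning on $x$ in the first inequality of Eq. (A4) bounds the writing energy below by $2I(x;\tilde z_1)+2H(1)$. Adding the second inequality, without conditioning, gives

$$W\ge2I(x;\tilde z_1)+\int_1^T\frac{A(t)}{t+\epsilon}\,dt . \tag{A6}$$

## Appendix B: Details of Wall Strategies

We first compute the energy of a wall strategy, then estimate it for half-lines, and finally prove the sharpness of Theorem 1.

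### 1. Energy

We only need sets $\Omega_k$ that are products of half-lines. Let $P$ be Wiener measure. Let $h_k(t,z)$ be the probability that Brownian motion started at $(t,z)$ satisfies the remaining constraints in Eq. (3).

Under $P(\cdot|S_k)$, Girsanov's theorem gives $dz_t=\nabla\ln h_k(t,z_t)\,dt+d\xi_t$. Föllmer's identity states that the energy of this drift is twice the relative entropy of the path law with respect to $P$ [15]. If label $k$ has probability $p_k$, then

$$W=2\sum_kp_k\ln\frac1{P(S_k)} . \tag{B1}$$

For $t\le1$, the agent reads $k$ from $y_t=x$. For $t>1$, it uses $\nabla\ln h_k$ on $\sqrt t\,\Omega_k$ and zero elsewhere. This is a strategy in the sense of Sec. II A, and $z_T$ determines $k$ almost surely.

### 2. Survival Probabilities

For an open set $\Omega$, define

$$\lambda(\Omega):=\inf_{0\ne f\in H_0^1(\Omega,\gamma)}\frac{\int|\nabla f|^2d\gamma}{\int f^2d\gamma} .$$

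Put $\lambda_+:=\lambda((a,\infty))$ and $n:=n_1$. The substitution $\psi=f\sqrt n$ turns this eigenvalue problem into that of $-\partial_u^2+V$, with $V=u^2/4-1/2$. For $u=a+w$,

$$V=\frac{a^2}4-\frac12+\frac{aw}2+\frac{w^2}4 .$$

The Dirichlet operator $-\partial_w^2+aw/2$ on $w>0$ has lowest eigenvalue $\alpha(a/2)^{2/3}$. Dropping $w^2/4$ gives a lower bound on $\lambda_+$. Using the Airy ground state as a test function gives an upper bound that is larger by $O(a^{-2/3})$. Hence

$$\lambda_+=\frac{a^2}4+\alpha\Big(\frac a2\Big)^{2/3}+O(1)\qquad(a\ge1). \tag{B2}$$

The reduction of square-root boundaries to this eigenvalue problem goes back to Breiman [16]. Airy corrections near curved boundaries are also well known [17].

**Lemma 2.** *Let $S_+$ and $S_-$ be the events in Eq. (3) for $(a,\infty)$ and $(-\infty,a)$. For fixed $T$ and large $a$,*

$$2\ln\frac1{P(S_+)}\le q_ca^2+\alpha L\Big(\frac a2\Big)^{2/3}+C_T\ln a,\qquad 2\ln\frac1{P(S_-)}\le C_Ta^2e^{-a^2/2}.$$

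*Proof.* Under $P$, the process $u_s=e^{-s/2}z_{e^s}$ is a stationary Ornstein–Uhlenbeck process with generator $\frac12(\partial_u^2-u\partial_u)$. Let $\varphi$ be its positive Dirichlet ground state on $(a,\infty)$, normalized in $L^2(\gamma)$. The spectral expansion of $P(S_+)$ has nonnegative terms, so

$$P(S_+)\ge e^{-\lambda_+L/2}\Big(\int\varphi\,d\gamma\Big)^2 .$$

Let $\psi=\varphi\sqrt n$. Integrating the eigenvalue equation gives $\lambda_+\int\varphi\,d\gamma=\psi'(a)\sqrt{n(a)}$. Multiplying $-\psi''+V\psi=\lambda_+\psi$ by $2\psi'$ and integrating gives

$$\psi'(a)^2=\int_a^\infty V'\psi^2du\ge\frac a2 .$$

Thus $P(S_+)\ge e^{-\lambda_+L/2}\,a\,n(a)/(2\lambda_+^2)$. Equation (B2) yields the first estimate.

For the second, divide $[1,T]$ into $\lceil La^2\rceil$ intervals $[t_i,t_{i+1}]$ of equal logarithmic length. The Brownian maximal inequality bounds the probability of reaching $a\sqrt t$ in one interval by

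$$\exp\Big(-\frac{a^2t_i}{2t_{i+1}}\Big)\le e^{1/2}e^{-a^2/2}.$$

A union bound completes the proof. ∎

### 3. Proof of Theorem 1(a) and (b)

For a Gaussian cue, use $S_+$ when $x>b$ and $S_-$ otherwise. Let $p:=\mathbb P(x>b)$ and $a^2:=b^2+6\ln b$, with $b$ large. Then $a^2e^{-a^2/2}=O(p)$. Equation (B1) and Lemma 2 give

$$W\le p\Big[q_cb^2+\alpha L\Big(\frac b2\Big)^{2/3}+C_T\ln b\Big]. \tag{B3}$$

The report $\hat x=b\,\mathbf 1\{x>b\}$ can be computed from $z_T$, so

$$G\ge\mathbb E[2bx-b^2;\,x>b]\ge pb^2 . \tag{B4}$$

Since $2I(x;z_T)\ge G$, letting $b\to\infty$ proves part (a).

For part (b), we adapt pulse-position coding. Take

$$\Omega_k=\{u\in\mathbb R^K:\ u_k>a,\ u_i<a\text{ for }i\ne k\},\qquad a^2=2\ln K+2\ln\ln K .$$

Independence of the coordinates gives $P(S_k)=P(S_+)P(S_-)^{K-1}$. Also, $Ka^2e^{-a^2/2}=O(1)$. Lemma 2 then gives $W\le2q_c\ln K+O((\ln K)^{1/3})$, whatever the law of the label. ∎

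## Appendix C: Details of the Phase Transition

We first prove a static inequality. We then integrate it along an arbitrary strategy and complete the proof of Theorem 2.

### 1. An Inequality with an Airy Correction

Ehrhard's Gaussian Faber–Krahn inequality states that a half-space minimizes $\lambda(\Omega)$ among open sets of a given Gaussian measure, in every dimension [18]. A half-space $\{u_1>a\}$ of measure $e^{-l}$ has $a^2=2l-O(\ln l)$. Equation (B2) therefore implies, for large $l$,

$$\gamma(\Omega)\le e^{-l}\quad\Longrightarrow\quad\lambda(\Omega)\ge\frac l2+\alpha\Big(\frac l2\Big)^{1/3}-C\ln l . \tag{C1}$$

In this subsection, $c$ and $C$ denote positive absolute constants.

**Lemma 3.** *For each $\beta\in(0,\alpha)$ there is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and let $d$ be arbitrary. Let $f>0$ and $m$ be smooth real functions on $\mathbb R^d$ such that*

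$$\int f^2d\gamma=1,\qquad\int e^{sm}f^2d\gamma\le e^{s^2/2}\ \ (s\in\mathbb R),\qquad g:=\int m^2f^2d\gamma\le8\delta .$$

*Set $A=\int|\nabla f|^2d\gamma$ and $B=\int|\nabla m|^2f^2d\gamma$. Then*

$$A+\frac9{10}B\ \ge\ \Big(\frac14+\delta\Big)g-\exp\Big[-\frac14\Big(\frac\beta\delta\Big)^{3/2}\Big]. \tag{C2}$$

*Proof.* We may assume $A,B<\infty$ and $\delta\le1/20$. Write $\nu=f^2\gamma$. The exponential moment bound implies $\int m\,d\nu=0$.

*Step 1: Localization according to the value of $m$.* Define

$$\theta(m):=\frac\pi{10}\operatorname{sgn}(m)\Big(|m|-\frac14\Big)_+ .$$

For $k\in\mathbb Z$, let $\zeta_k=\cos(\theta-k\pi/2)$ where $|\theta-k\pi/2|<\pi/2$, and let $\zeta_k=0$ elsewhere. Then $\sum_k\zeta_k^2=1$ and $\sum_k\zeta_k'^2\le1/10$ almost everywhere.

The sets $U_k=\{\zeta_k>0\}$ are

$$U_0=\Big(-\frac{21}4,\frac{21}4\Big),\qquad U_k=-U_{-k}=\Big(5k-\frac{19}4,\,5k+\frac{21}4\Big)\quad(k\ge1).$$

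Each point lies in at most two of them. Set $f_k=f\zeta_k(m)$ and $\Omega_k=\{m\in U_k\}$, and define

$$p_k=\int f_k^2d\gamma,\qquad A_k=\int|\nabla f_k|^2d\gamma,\qquad c_k=\frac1{p_k}\int mf_k^2d\gamma,\qquad p=\sum_{k\ne0}p_k .$$

We discard labels with $p_k=0$.

When we sum $|\nabla f_k|^2$, the cross terms cancel because $\sum_k\zeta_k\zeta_k'=0$. This is the IMS localization formula [19]. Moreover, $f_k$ is continuous and vanishes outside $\Omega_k$, so it belongs to $H_0^1(\Omega_k,\gamma)$. Hence

$$\sum_kA_k\le A+\frac B{10},\qquad A_k\ge p_k\lambda(\Omega_k). \tag{C3}$$

Since $U_k$ has length $10$ for $k\neq0$,

$$g\le\int m^2f_0^2d\gamma+\sum_{k\ne0}p_k(c_k^2+25). \tag{C4}$$

We have $\zeta_0=1$ for $|m|\le1/4$, and $1-\zeta_0^2\ge\sin^2(\pi/40)$ for $|m|\ge1/2$. Also, Jensen's inequality gives $p_ke^{sc_k}\le e^{s^2/2}$, where we may take $s=c_k$. These facts yield

$$p\le16g\le128\delta,\qquad\nu(|m|>\tfrac12)\le Cp,\qquad p_k\le e^{-c_k^2/2}. \tag{C5}$$

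*Step 2: The central part.* Norms are taken in $L^2(\gamma)$. Since $0\le\int f_0\,d\gamma\le1$, the Poincaré inequality gives

$$\|1-f_0\|^2\le2\Big[1-\Big(\int f_0\,d\gamma\Big)^2\Big]\le2(p+A_0). \tag{C6}$$

Let $\bar m$ be $m$ clipped to $[-\frac12,\frac12]$. A second use of the Poincaré inequality gives

$$\operatorname{Var}_\gamma(f_0\bar m)\le2B+\tfrac12A_0 .$$

To bound the mean of $f_0\bar m$, first use $\int m\,d\nu=0$, Cauchy–Schwarz, and Eq. (C5):

$$\Big|\int\bar mf_0^2d\gamma\Big|\le\Big|\sum_{k\ne0}p_kc_k\Big|+\int|m-\bar m|f_0^2d\gamma\le\sqrt{pg}+Cp\le C\sqrt p .$$

Writing $f_0=f_0^2+f_0(1-f_0)$ and using Eq. (C6), we obtain

$$\Big(\int f_0\bar m\,d\gamma\Big)^2\le\Big(C\sqrt p+\tfrac12\|1-f_0\|\Big)^2\le Cp+A_0 .$$

Removing the clipping changes the second moment by at most $Cp$. Thus

$$\int m^2f_0^2d\gamma\le2B+\tfrac32A_0+Cp . \tag{C7}$$

Next, $1\le2(1-f_0)^2+2f_0^2$. Together with Eqs. (C6) and (C7), this gives

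$$\sum_{k\ne0}\gamma(\Omega_k)\le2\gamma(|m|>\tfrac14)\le4\|1-f_0\|^2+64\int m^2f_0^2d\gamma\le C(A_0+B+p). \tag{C8}$$

Since $\frac14+\delta\le\frac3{10}$, Eqs. (C3), (C4), and (C7) give

$$A+\tfrac9{10}B-(\tfrac14+\delta)g\ \ge\ \tfrac15(A_0+B)-Cp+\sum_{k\ne0}p_k\big[\lambda(\Omega_k)-(\tfrac14+\delta)c_k^2\big].$$

By Eq. (C8), the right-hand side is at least

$$\sum_{k\ne0}p_k\Big[\lambda(\Omega_k)+c\,\frac{\gamma(\Omega_k)}{p_k}-C-\Big(\frac14+\delta\Big)c_k^2\Big]. \tag{C9}$$

*Step 3: The rare labels.* Fix $\beta_1\in(\beta,\alpha)$ and $k\ne0$, and put $\ell=\ln(1/p_k)$. By Eq. (C5), $\ell$ is large for all such $k$ when $\delta$ is small. We claim that

$$\lambda(\Omega_k)+c\,\frac{\gamma(\Omega_k)}{p_k}-C\ \ge\ \frac\ell2+\beta_1\Big(\frac\ell2\Big)^{1/3}.$$

If $\gamma(\Omega_k)\ge\ell^2p_k$, the second term alone suffices. Otherwise, apply Eq. (C1) with $l=\ell-2\ln\ell$.

Since $\ell\ge c_k^2/2$, the $k$th term of Eq. (C9) is at least

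$$p_k\big[\beta_1(c_k^2/4)^{1/3}-\delta c_k^2\big].$$

This is nonnegative when $c_k^2/2\le l_1:=\frac14(\beta_1/\delta)^{3/2}$. In the remaining case it is at least $-c_k^2e^{-c_k^2/2}$.

Because $c_k\in U_k$, each unit interval contains at most three of the $c_k$. The sum in Eq. (C9) is therefore at least $-Cl_1e^{-l_1}$. Since $\beta_1>\beta$, this proves Eq. (C2) for small $\delta$. ∎

### 2. Integration along a Strategy

Let $q=q_c+\delta L$, with $\delta\le\delta_0$, and consider a strategy with $W<qG$. Equation (A5) gives

$$G\le\frac{2\delta L}{q_c}\le8\delta . \tag{C10}$$

This bound does not need $\delta\le\delta_0$.

Fix $g\in(0,G)$. Let $X$ be $x$ clipped to $[-R,R]$, with $R$ so large that $\mathbb E[\mathbb E[X|z_T]^2]>g$. By symmetry,

$$\mathbb Ee^{sX}=\mathbb E\cosh(sX)\le e^{s^2/2}.$$

Define $m_t=\rho^X/\rho=\mathbb E[X|\tilde z_t]$, regarded as a function of $u=\tilde z_t/\sqrt{t+\epsilon}$. By Jensen's inequality, $m_t$ obeys the same exponential moment bound. Set

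$$g_\epsilon(t)=\int m_t^2f_t^2d\gamma,\qquad B(t)=\int|\nabla m_t|^2f_t^2d\gamma .$$

Apply Eq. (A3) to $(\rho^X,j^X)$ and $(\rho,j)$ with $\Psi=w^2$. The divergence terms contribute nothing because $w$ is bounded and both currents are integrable. The second line is at most

$$-\tfrac9{10}\rho|\nabla w|^2+10\,|j^X-wj|^2/\rho .$$

Here $j^X-wj=\rho\operatorname{Cov}(X,v_t|\tilde z_t)$. Hence, for $1\le t\le T$,

$$g_\epsilon(t)\ge g_\epsilon(T)+\frac9{10}\int_t^T\frac{B(s)}{s+\epsilon}\,ds-10R^2\int_1^T\mathbb E\big|v_s-\mathbb E[v_s|\tilde z_s]\big|^2ds .$$

The last integral vanishes as $\epsilon\to0$. Indeed, $v_s=v(s,z_s)$ for $s>1$, and it can be approximated in mean square by bounded continuous functions of $z_s$. The integrand therefore tends to zero for almost every $s$, and it is dominated by $\mathbb E|v_s|^2$.

The same approximation, applied to $\mathbb E[X|z_T]$, gives $\liminf_{\epsilon\to0}g_\epsilon(T)>g$. Thus, for small $\epsilon$ and all $t\in[1,T]$,

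$$g_\epsilon(t)\ge g+\frac9{10}\int_t^T\frac{B(s)}{s+\epsilon}\,ds . \tag{C11}$$

The variational formula for relative entropy, with the test function $m_1X$, gives $2I(x;\tilde z_1)\ge g_\epsilon(1)$. Equations (A6) and (C11) now yield

$$W\ge g+\int_1^T\Big(A(t)+\frac9{10}B(t)\Big)\frac{dt}{t+\epsilon}.$$

At each time, multiply $m_t$ by $\sqrt{g/g_\epsilon(t)}\le1$. This preserves the exponential moment bound, does not increase $B(t)$, and makes the second moment equal to $g\le8\delta$. Lemma 3 therefore applies. Letting $\epsilon\to0$ and then $g\uparrow G$, we obtain

$$qG-W\le L\exp\Big[-\frac14\Big(\frac\beta\delta\Big)^{3/2}\Big]. \tag{C12}$$

### 3. Proof of Theorem 2

*(a)* If $q\le q_c$, Eq. (A5) gives $W\ge qG$, so $J\ge Q$. If $q>q_c$, Eqs. (B3) and (B4) give $W<qG$ for large $b$. This uses one memory variable, and any others can be left uncontrolled.

*(b)* The bound on $G$ is Eq. (C10). We have $\chi_d=\sup(qG-W)/q$ and $L/q\le4$. Equation (C12), valid for every $\beta<\alpha$, gives the upper bound in Eq. (6).

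For the lower bound, fix $\beta_2>\alpha$ and take $b^2=\frac12(\beta_2/\delta)^{3/2}$. Then $\delta b^2=\beta_2(b/2)^{2/3}$. Equations (B3) and (B4) give, for small $\delta$,

$$qG-W\ge p\big[(\beta_2-\alpha)L(b/2)^{2/3}-C_T\ln b\big]\ge pq .$$

Hence $\chi_d\ge p=\exp[-(1+o(1))b^2/2]$. Letting $\beta_2\downarrow\alpha$ proves Eq. (6).

*(c)* Equation (A5) gives $J\ge Q(1-G)-Q_c\ln(1-G)$. Minimizing over $G$ proves the lower bound.

For large $q$, quantize $x$ with spacing $q^{-1/2}$ on $[-2\sqrt{\ln q},2\sqrt{\ln q}]$. This uses $K=O(\sqrt{q\ln q})$ values and has mean square error $O(1/q)$. Storing the quantized value as in Theorem 1(b) gives $J/MF\le(1+o(1))\,q_c\ln q$. ∎

## Appendix D: Details of Linear Strategies

This appendix proves Theorem 3. For a linear strategy with ideal encoding, $(x,z_t)$ is Gaussian. For $t\ge1$, let $\Sigma=\operatorname{Cov}(z_t)$ and $r=\operatorname{Cov}(z_t,x)$, and let $\Phi$ be the coefficient of $z$ in $v$. Then

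$$\dot\Sigma=\Phi\Sigma+\Sigma\Phi^\top+\mathrm{Id},\qquad\dot r=\Phi r .$$

The recalled variance $G(t)=r^\top\Sigma^{-1}r$ therefore satisfies

$$-t\dot G(t)=t\,|\Sigma^{-1}r|^2\ge G(t)/\sigma(t), \tag{D1}$$

where $\sigma(t)$ is the largest eigenvalue of $\Sigma/t$.

If $f^2\gamma$ is Gaussian with covariance $S$, then $\int|\nabla f|^2d\gamma\ge\frac14\operatorname{tr}(S+S^{-1}-2\,\mathrm{Id})$. Letting $\epsilon\to0$ in Eq. (A6) thus gives

$$W\ge G(1)+\int_1^T\frac{(\sigma-1)^2}{4\sigma}\frac{dt}t . \tag{D2}$$

*(a)* Write $G=G(T)\le1$. Equations (D1) and (D2) imply

$$W\ge G+G\int_1^T\Big[\frac{(\sigma-1)^2}{4\sigma}+\frac1\sigma\Big]\frac{dt}t .$$

The bracket equals $\frac\sigma4+\frac5{4\sigma}-\frac12$, which is at least $(\sqrt5-1)/2$.

*(b)* Equation (D2) gives $\int_1^T\sigma\,dt/t\le4W+2L$. For $G>0$, Eq. (D1) and Cauchy–Schwarz then give

$$\ln\frac{G(1)}G\ge\int_1^T\frac{dt}{t\sigma}\ge\frac{L^2}{4W+2L}. \tag{D3}$$

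Suppose that $q\le L^2$ and $W<qG$. Since $G(1)\le W$, the left-hand side is at most $2\ln L$. Hence $L=o(W)$, uniformly over these strategies. Using $G(1)\le1$ in Eq. (D3), we obtain

$$G\ln\frac1G\ge(1-o(1))\frac{L^2}{4q}.$$

The function $G\ln(1/G)$ has its unique maximum $1/e$ at $G=1/e$. This proves the lower bound on $Q_c^{\rm lin}$ and the assertion about $G$.

For the upper bound, take $d=1$. Use $v=\sqrt L\,y$ on $[0,1]$, and put $\sigma=\operatorname{Var}z_1=L+O(1)$. Afterward, use $v=(1-1/\sigma)z/(2t)$. Then $\operatorname{Var}z_t=\sigma t$, and

$$G=\frac L\sigma\,T^{-1/\sigma}\to\frac1e,\qquad W\le O(L)+\frac{\sigma L}4=(1+o(1))\frac{L^2}4 . \tag{D4}$$

*(c)* Put $D=1-G$. Equation (D3) and $\ln(1/G)\le D/G$ give

$$W\ge\frac{L^2}{4D}-\frac{L^2}4-\frac L2 .$$

This also holds when $G=0$. Finally, $qD+L^2/(4D)\ge L\sqrt q$. ∎

## Appendix E: Details of Noisy Encoding

This appendix proves Theorem 4.

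### 1. Lower Bounds and Linear Strategies

Equation (A5) does not require ideal encoding, so it gives the lower bound on $Q_c$.

Given a linear strategy, replace $y$ by $x$, condition on $z_0$, and translate the memory by $z_0$. This gives a family of linear strategies with ideal encoding. On average over $z_0$, their energy is no larger and their recalled variance is no smaller. The lower bound of Theorem 3(b) therefore persists.

The construction in Eq. (D4) also persists. The added noise changes $\sigma$ by $O(1)$ and the writing energy by $O(L)$.

### 2. Upper Bound on $Q_c$

Take $d=1$. Fix a large $b$, set $a^2=b^2+6\ln b$, and choose a gain $\kappa>0$. On $[0,1]$, use $v=a+\kappa(y-b)$. Its energy is independent of $T$, and

$$z_1=a+\kappa(x-b)+z_0+\xi_1 .$$

Afterward, use the wall drift for the half-lines $(a,\infty)$ and $(-\infty,a)$. Let $\lambda_+$ and $\lambda_-$ be their eigenvalues. Given $z_1=u\ne a$, the holding energy is $-2\ln h_\pm(1,u)$, with the sign of $u-a$.

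We claim that, for every $\eta>0$ and $L\ge1$,

$$-2\ln h_\pm(1,u)\le(\lambda_\pm+\eta)L+C_{a,\eta}\big(1+u^2+\big|\ln|u-a|\big|\big). \tag{E1}$$

Choose a bounded interval $U$, with closure in the relevant half-line, such that $\lambda(U)\le\lambda_\pm+\eta$. Normalize its ground state $\varphi$ to have maximum $1$. From any point of $U'=\{\varphi>1/2\}$, the Ornstein–Uhlenbeck process stays in $U$ for a time $s$ with probability at least $\frac12e^{-\lambda(U)s/2}$.

It remains to reach $U'$ at time $s=1$ without touching $a$. For $1\le t\le e$, the process $z_t-a\sqrt t$ under Wiener measure is a Brownian motion with a bounded deterministic drift. Without this drift, the reflection principle bounds the required probability below by $c\min(1,|u-a|)e^{-Cu^2}$. With the drift, the Cameron–Martin formula and Cauchy–Schwarz bound it below by a constant times the square of this quantity. The Markov property now gives Eq. (E1).

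The remainder in Eq. (E1) is integrable under the Gaussian law of $z_1$. Since $\eta$ is arbitrary,

$$\limsup_{T\to\infty}\frac WL\le\mathbb P(z_1>a)\lambda_++\lambda_- .$$

The memory retains the event $\{z_1>a\}$, so $G\ge\mathbb E[2bx-b^2;\,z_1>a]$. Letting $\kappa\to\infty$ gives

$$\limsup_{T\to\infty}\frac{Q_c}{MFL}\le\frac{p\lambda_++\lambda_-}{pb^2},\qquad p=\mathbb P(x>b).$$

The test function $\min\{1,a(a-u)\}$ on $(-\infty,a)$ shows that $\lambda_-\le Cae^{-a^2/2}=o(p)$. By Eq. (B2), the right-hand side tends to $1/4$ as $b\to\infty$. ∎

## References

[1] T. Tottori and T. J. Kobayashi, Theory for optimal estimation and control under resource limitations and its applications to biological information processing and decision-making, Phys. Rev. Research **7**, 043048 (2025); arXiv:2409.14003.

[2] T. Tottori and T. J. Kobayashi, Resource limitations induce phase transitions in biological information processing, Phys. Rev. Research **7**, L042012 (2025).

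[3] T. Tottori and T. J. Kobayashi, Theoretical analysis of resource-induced phase transitions in estimation strategies, arXiv:2511.10184.

[4] H. S. Witsenhausen, A counterexample in stochastic optimum control, SIAM J. Control **6**, 131 (1968).

[5] G. M. Lipsa and N. C. Martins, Optimal memoryless control in Gaussian noise: A simple counterexample, Automatica **47**, 552 (2011).

[6] Y. Polyanskiy and Y. Wu, Dissipation of information in channels with input constraints, IEEE Trans. Inf. Theory **62**, 35 (2016).

[7] T. T. Kadota, M. Zakai, and J. Ziv, Mutual information of the white Gaussian channel with and without feedback, IEEE Trans. Inf. Theory **17**, 368 (1971).

[8] S. Verdú, On channel capacity per unit cost, IEEE Trans. Inf. Theory **36**, 1019 (1990).

[9] Z. P. Kilpatrick, B. Ermentrout, and B. Doiron, Optimizing working memory with heterogeneity of recurrent cortical excitation, arXiv:1310.3754.

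[10] W. Qian and C. Pehlevan, Efficiency and robustness partition the solution space for memory in recurrent networks, arXiv:2610.04697.

[11] D. Chiuchiù, M. López-Suárez, I. Neri, M. C. Diamantini, and L. Gammaitoni, Cost of remembering a bit of information, arXiv:1703.05544.

[12] K. Tanabe, Thermodynamic limits of information storage under persistent noise, arXiv:2611.35518.

[13] L. Gross, Logarithmic Sobolev inequalities, Amer. J. Math. **97**, 1061 (1975).

[14] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. (Springer, 1991).

[15] H. Föllmer, Time reversal on Wiener space, in Lecture Notes in Math. **1158** (Springer, 1986). See also J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. H. Poincaré Probab. Statist. **49**, 885 (2013).

[16] L. Breiman, First exit times from a square root boundary, Proc. Fifth Berkeley Symp. Math. Statist. Probab., Vol. II, Part 2, 9 (1967).

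[17] P. L. Ferrari and H. Spohn, Constrained Brownian motion: Fluctuations away from circular and parabolic barriers, Ann. Probab. **33**, 1302 (2005).

[18] A. Ehrhard, Inégalités isopérimétriques et intégrales de Dirichlet gaussiennes, Ann. Sci. École Norm. Sup. **17**, 317 (1984). For the form used here, see Theorem 3.2 of T. Beck and D. Jerison, arXiv:2102.00571.

[19] B. Simon, Semiclassical analysis of low lying eigenvalues. I, Ann. Inst. H. Poincaré A **38**, 295 (1983).
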